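# Cutoff at almost all image sizes for the Gibbs sampler in Bayesian image restoration, when correlations decay on average

Claude

*Autonomous unpublished manuscript*

## Summary

We study the single-site Gibbs sampler for the posterior distribution of a noisy binary image of $N$ pixels under an Ising prior, using either the random scan or a systematic scan by coding sets. The true image is any stationary random field, the noise is independent across pixels, and the influence of distant pixels is assumed to decay exponentially on average over the noise. This allows rare patches of ambiguous data, which can make convergence much slower than $N\log N$. For all side lengths outside a set of logarithmic density zero, we prove that, with probability tending to one, the sampler has a cutoff, its coupling time is concentrated, and the mean coupling time is asymptotically between one and two times the convergence time. The assumption holds for every value of the smoothing parameter if the noise is below an explicit level. It also holds for the Gaussian random field Ising model on the two-dimensional torus, at every temperature and every positive disorder. We do not know whether exceptional sizes occur.

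*Some key words:* Bayesian image restoration; Coupling from the past; Cutoff; Gibbs sampler; Griffiths phase; Random field Ising model; Systematic scan.

## 1 Introduction

Gibbs (2000) bounded the convergence time of the Gibbs sampler for binary image restoration through the mean time that two extreme chains take to couple. Her simulation suggested an abrupt passage to equilibrium, but it displayed the probability of not having coupled in place of the total variation distance. She also expected the systematic scan to behave like the random scan. This leaves three questions. Is convergence really abrupt? By how much does the coupling time overstate the convergence time? Does the choice of scan matter?

These questions are hardest for the parameter values used in practice. With normal noise, Gibbs's bound depends on the least informative pixel, so in a large image it applies only to very weak smoothing. For eight neighbours it requires $\beta<0.014$, whereas Besag (1986) worked with the equivalent of $\beta=0.75$. The difficulty is real. A large image contains patches on which the data are ambiguous, and a strong prior holds such a patch in one colour for a long time. Physicists call this regime the Griffiths phase.

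We answer the three questions in this regime, for almost all image sizes, assuming that correlations decay exponentially on average over the noise. The total variation distance falls from near one to near zero in a vanishing fraction of the convergence time, which is the cutoff phenomenon. Coupling overstates the convergence time by a factor of at most two. The random scan and the scan by coding sets have convergence times of the same order. To our knowledge, this is the first cutoff theorem for a lattice spin system in the Griffiths phase.

The proof does not identify the slowest patches or estimate their time scales accurately. It reduces convergence to the behaviour of a stationary sum of local terms, and then shows that any such sum has a sharp threshold at most scales.

The model is set out in § 2 and the main theorem is in § 3. Its assumption is verified for the planar random field model in § 4 and for observed images in § 5. Exact sampling and the choice of scan are treated in § 6. The longer proofs are in the Appendix.

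## 2 The Model and the Two Scans

The pixels are the sites of $\Lambda=\{1,\ldots,L\}^d$, where $d\ge2$ and $N=L^d$. Distances are taken in the maximum norm, and $B(v,r)$ is the set of pixels within distance $r$ of $v$. Two pixels are neighbours, written $u\sim v$, if their difference lies in a fixed symmetric subset of $\{-1,0,1\}^d\setminus\{0\}$ with $n\geq 2$ elements. In the plane this covers the first-order system, $n=4$, and the second-order system, $n=8$.

For $\beta>0$ the posterior distribution is

$$
\pi(x)\propto\exp\Big(\beta\sum_{u\sim v}x_ux_v+\sum_v h_vx_v\Big),\qquad x\in\{-1,1\}^\Lambda, \tag{1}
$$

where $h_v$ is half the log likelihood ratio of the observation $y_v$. We refer to $h$ as the data.

The true image is the restriction to $\Lambda$ of a stationary random field $\xi\in\{-1,1\}^{\mathbb Z^d}$. It need not be ergodic or related to the prior. Given $\xi$, the $h_v$ are independent real random variables, and the law of $h_v$ depends only on $\xi_v$. The boundary of $\Lambda$ is free. When the $h_v$ are independent and identically distributed we also allow $\Lambda$ to be a torus.

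An iteration updates one pixel $v$, setting it to $+1$ if a new uniform random number is at most

$$
\tfrac12\Big\{1+\tanh\Big(h_v+\beta\sum_{u\sim v}x_u\Big)\Big\},
$$

and to $-1$ otherwise. The outcome does not depend on the neighbours unless the random number falls in an interval of length at most

$$
\rho(h_v)=\tfrac12\{\tanh(h_v+n\beta)-\tanh(h_v-n\beta)\}\le\tanh(n\beta). \tag{2}
$$

The random scan chooses $v$ uniformly. The systematic scan divides the pixels into $2^d$ coding sets according to the parities of their coordinates, and visits these sets in a fixed cyclic order. On a torus this scan requires $L$ to be even.

The convergence time $\tau(\epsilon)$ is the least number of iterations after which the total variation distance from $\pi$ is at most $\epsilon$ for every initial configuration. Chains driven by the same updates preserve the pixelwise order. The coupling time $T$ is the number of iterations until the chains started from all $+1$ and all $-1$ agree. We write $\mathrm{pr}_h$ and $E_h$ for probability and expectation given the data.

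## 3 Cutoff and the Coupling Time

### 3.1 The main result

For $U\subseteq\Lambda$, let $\pi_U^\pm$ be $\pi$ conditioned on every pixel outside $U$ being $\pm1$. The influence of the boundary on $v\in U$ is

$$
\iota_v(U)=\pi_U^+(x_v=1)-\pi_U^-(x_v=1).
$$

It is nonnegative and decreases as $U$ grows.

**Condition A.** *There are constants $C_0,c_0>0$ such that, almost surely, $E[\iota_v\{B(v,r)\}\mid\xi]\le C_0e^{-c_0r}$ for all $L$, $v$ and $r$.*

**Theorem 1.** *Assume Condition A, use either scan, and fix $0<\eta<1/(4d)$. There are a constant $C$ and a nonrandom set $\mathcal K$ of integers, with*

$$
|\mathcal K\cap[1,m]|=O(m^{1-1/d+4\eta}),
$$

*which have the following property. Put $\omega=C(\log N)^{-\eta}$. For each $\epsilon\in(0,1)$, as $L\to\infty$ subject to $\lfloor\log_2L\rfloor\notin\mathcal K$, the probability tends to one that the data satisfy*

$$
|\tau(\epsilon)/\tau(\tfrac12)-1|\le\omega, \tag{3}
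$$

$$
\mathrm{pr}_h\{|T/E_h(T)-1|>\omega\}\le\omega, \tag{4}
$$

$$
1-\omega\le E_h(T)/\tau(\epsilon)\le2+\omega. \tag{5}
$$

The excluded side lengths have logarithmic density zero. In the plane, only $O(m^{1/2+4\eta})$ of the sides $2,4,\ldots,2^m$ are excluded.

For the random scan the proof also covers $\beta=0$. With $h=0$ the coupling time is then the coupon collector's time, and the ratio in (5) tends to 2. Thus the constant 2 cannot be lowered in general. We do not determine the ratio when $\beta$ is large.

### 3.2 Sharp thresholds for stationary sums

The Appendix expresses both the total variation distance and the probability of not having coupled through sums of local terms, up to factors that are powers of $\log N$. The following lemma shows that such factors rarely matter.

**Lemma 1.** *Let $(f_z)$, indexed by $z\in\mathbb Z^{d'}$ with $d'\ge1$, be a stationary family of random, nonnegative, nonincreasing functions of $t=1,2,\ldots$. Fix integers $j\ge1$ and $t^*\ge2$, and let $0<\gamma<1$. For a box $Q$, let $\theta(Q)$ be the smaller of $t^*$ and the first $t$ with $\sum_{z\in Q}f_z(t)\le2^{-j/2}$.*

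*For all but at most $(j+3)\gamma^{-2}\log t^*$ integers $k\ge j+2$, each box $Q$ with sides between $2^{k-2}$ and $2^{k+1}$ satisfies, with probability at least $1-2\gamma$,*

$$
\sum_{z\in Q}f_z(t)\ge2^{j/2-1}\quad\text{for all }t<e^{-\gamma}\theta(Q).
$$

*Proof.* Let $u_k$ be the mean of $\log\theta$ for a cube of side $2^k$. Since $\theta$ increases with the box, $u_k$ is nondecreasing, and it lies in $[0,\log t^*]$. The differences $u_{k+1}-u_{k-j-2}$ therefore have sum at most $(j+3)\log t^*$. Discard those $k$ for which the difference exceeds $\gamma^2$.

For any other $k$, choose $2^j$ disjoint cubes $Q_i\subset Q$ of side $2^{k-j-2}$. Each $\log\{\theta(Q)/\theta(Q_i)\}$ is nonnegative and has mean at most $\gamma^2$, so it exceeds $\gamma$ with probability at most $\gamma$. With probability at least $1-2\gamma$, at least half of the cubes thus have $\theta(Q_i)\ge e^{-\gamma}\theta(Q)$. Each of these contributes more than $2^{-j/2}$ to the sum at all earlier times. $\square$

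This comparison of expected maxima across scales is adapted from Dekking & Host (1991). Bolthausen, Deuschel & Zeitouni (2011) used that idea to obtain tightness of the maximum of the Gaussian free field along a dense subsequence.

The lemma is the only source of the set $\mathcal K$. It does not exclude occasional sizes at which a few patches are much slower than all the others. We expect that this does not happen for normal noise, but have not proved it.

### 3.3 Other convergence results

Bounds of order $N\log N$ for image restoration, in regimes of uniformly fast mixing, are given by Frigessi, Martinelli & Stander (1997) and Gibbs (2004). Lubetzky & Sly (2013, 2016) proved cutoff for the high-temperature Ising model. Collevecchio et al. (2018) studied its coupling time numerically. Cutoff has also been obtained for a disordered mean-field model at high temperature, where the relaxation time is bounded (OpenAI, 2026).

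The closest cutoff result is that of Lubetzky & Sly (2014), which allows arbitrary fields. Their bound on the width of the transition involves the square of the largest local inverse log-Sobolev constant. It gives cutoff under strong spatial mixing, but is too large when the slowest patches themselves determine the convergence time. We borrow their reduction to a sparse update support. A product structure alone does not imply cutoff (Lacoin, 2015).

Relaxation in the Griffiths phase was studied by Cesi, Maes & Martinelli (1997). For the random field model, El Alaoui et al. (2026) proved a weak Poincaré inequality under the analogue of Condition A, and convergence in $N^{1+o(1)}$ iterations under a stronger condition. They also showed that, for large $\beta$, the number of sweeps required can exceed every power of $\log N$. These results concern the order of the convergence time and leave the shape of the transition open.

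## 4 The Case of Independent Fields: the Planar Random Field Ising Model

**Theorem 2.** *Let $\Lambda$ be the two-dimensional torus with first-order neighbourhoods. Let the $h_v$ be independent normal variables with any common mean and any common positive variance. Then Condition A, and hence the conclusion of Theorem 1, holds for every $\beta>0$.*

The verification rests on the decay of correlations proved by Ding & Xia (2021) and Aizenman, Harel & Peled (2020). Mean zero gives the usual random field Ising model, whose heat-bath dynamics therefore has a cutoff at every temperature, for almost all sizes. Mean and variance both equal to $\sigma^{-2}$ give a blank image observed with normal noise of arbitrary variance $\sigma^2$.

## 5 The Case with Observed Data

### 5.1 A criterion for arbitrary stationary images

With $\rho$ as in (2), let $\kappa$ be the larger of the two values $E\{\rho(h_v)\mid\xi_v=\pm1\}$.

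**Theorem 3.** *For any stationary true image and any $d\geq 2$, Condition A, and hence the conclusion of Theorem 1, holds if $(n-1)\kappa<1$.*

In this notation, the bounds of Gibbs (2000) require $(n+1)\max_v\rho(h_v)<1$. Theorem 3 replaces the worst pixel by an average pixel.

### 5.2 Random flips and additive normal noise

If each pixel is flipped with probability $\alpha\in(0,1)$, then $\kappa=\rho[\frac12\log\{(1-\alpha)/\alpha\}]$. All pixels are equally informative, so averaging gains nothing here.

If $y_v$ is distributed as $N(\xi_v,\sigma^2)$, then $h_v=y_v/\sigma^2$. The function $\rho$ is even and satisfies $\rho(h)\le\min\{1,e^{-2(h-n\beta)}\}$, while the conditional density of $h_v$ is at most $\sigma(2\pi)^{-1/2}$. Hence

$$
\kappa\le\Phi(n\beta\sigma-\sigma^{-1})+\sigma(8\pi)^{-1/2},
$$

where $\Phi$ is the standard normal distribution function. Theorem 3 therefore applies to every $\beta$ once $\sigma$ is small enough.

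For example, $n=8$, $\beta=0.75$ and $\sigma=0.3$ give $\kappa<0.123<1/7$. Gibbs could treat these values by supposing that every $|y_v|$ is at least $0.65$, an event whose probability tends to zero as the image grows. No such supposition is needed here.

## 6 Exact Sampling and the Choice of Scan

The distance into the past required by monotone coupling from the past has the same law as $T$ (Propp & Wilson, 1996). Their general bound on its mean exceeds the convergence time by a factor of order $\log N$. In the setting of Theorem 1 the factor is at most $2+o(1)$, and the distance is concentrated. Conversely, a single run of the coupled chains places $\tau(\epsilon)$, with high probability, between $\{\frac12-o(1)\}T$ and $\{1+o(1)\}T$.

**Theorem 4.** *Assume Condition A. There is a constant $C$ such that, for each $\epsilon\in(0,1)$, the ratio of the values of $\tau(\epsilon)$ for the two scans of § 2 lies in $[C^{-1},C]$ with probability tending to one, as $L\to\infty$ outside the exceptional sets that Theorem 1 gives for these scans.*

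We have not treated the raster scan.

## Appendix

### *Proofs*

### A.1 Preliminaries

Time is now measured in sweeps, and deterministic times are integers. Until the last step of § A.4, the random scan is run in continuous time, each pixel being updated at the events of its own Poisson process of rate one.

For the systematic scan, the coding sets are updated at equally spaced times within each sweep. We translate them by a uniform random element of $\{0,1\}^d$, on which we condition whenever we condition on $\xi$ or $h$. This makes the scan stationary in space. A statement whose probability tends to one then holds for each translate.

Let $X_t^x$ be the chain started from $x$, and let $X_t^\pm$ be the extreme chains. Let $D(t)$ be the total variation distance from $\pi$, maximised over $x$, and put

$$
p_v(t)=\mathrm{pr}_h\{X_t^+(v)\ne X_t^-(v)\}.
$$

This is nonincreasing in $t$. Restarting the extreme chains shows that

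$$
\mathrm{pr}_h(T>it)\le\mathrm{pr}_h(T>t)^i. \tag{A1}
$$

Constants $c,C>0$ may change from line to line, and do not depend on $L$, $\xi$ or $h$.

We use the censoring inequality of Peres & Winkler (2013, Theorem 1.1). For a monotone system started from its maximal configuration, deleting terms from a fixed sequence of update sites makes the final configuration stochastically larger. The reverse holds from the minimal configuration. Deletions that depend only on the update times can therefore only increase $p_v(t)$.

A *$b'$-cluster* of a set of pixels is a connected component when pixels within distance $b'$ are joined.

**Lemma A1.** *Let $1\le b\le b'$ be integers. Suppose that any $m$ pixels at mutual distances greater than $b$ all belong to a random set with probability at most $q^m$. Then a given pixel lies in a $b'$-cluster of more than $m(2b+1)^d$ pixels with probability at most $\{(7b')^{2d}q\}^m$.*

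*Proof.* Take a maximal subset of the cluster that contains the given pixel and has mutual distances greater than $b$. It has more than $m$ points and is connected at distance $3b'$. It thus has a connected subset of $m$ points containing the given pixel. Traversing a spanning tree shows that there are at most $(6b'+1)^{2dm}$ possible subsets. $\square$

### A.2 Coalescence at one pixel

For $U\subseteq\Lambda$, consider the chain on $U$ with all other pixels frozen. Let $t(U)$ be the least positive time by which its extreme copies agree with probability at least $\frac12$, for all data and all frozen values.

**Lemma A2.** *We have $t(U)\le\exp(C|U|^{1-1/d})$.*

Such bounds are familiar for the random scan; see El Alaoui et al. (2026). The following proof covers both scans.

*Proof.* Suppose that $S\subseteq U$, and that every connected component $U'$ of $U\setminus S$ has $t(U')\le t'$, where $t'\geq1$. We first show that

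$$
t(U)\le Ct'e^{C|S|}\log^2(2|U|). \tag{A2}
$$

Censor the chain into rounds. A round consists of $t'\lceil\log_2(4|U|)+6n\beta|S|\rceil$ sweeps with $S$ frozen, followed by one sweep on $S$ alone.

After the first part, the law on $U\setminus S$ is within $\frac14e^{-4n\beta|S|}$ of its conditional equilibrium. Two such equilibria, for different values on $S$, have density ratio at least $e^{-4n\beta|S|}$. Any two copies can therefore be made to agree on $U\setminus S$ with probability at least $\frac12e^{-4n\beta|S|}$. By (2), with probability at least $e^{-C|S|}$ the last sweep gives every pixel of $S$ a value that does not depend on its neighbours.

Each round thus contracts total variation by a factor $1-ce^{-C|S|}$. After $Ce^{C|S|}\log(2|U|)$ rounds, the laws of the censored extreme chains are within $1/(2|U|)$. Censoring and a union bound over pixels give (A2).

If $U$ lies in a box of side $w$, removing two hyperplanes in each direction leaves components in boxes of side at most $w/2$. This is true on the torus as well. Iterating (A2) gives $t(U)\le\exp(Cw^{d-1})$.

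For general $U$, put $w=\lceil|U|^{1/d}\rceil$. In each direction, remove the residue class of hyperplanes modulo $w$ that contains fewest points of $U$. At most $d|U|/w$ points are removed, and the components lie in boxes of side $2w$. One more use of (A2) completes the proof. $\square$

**Lemma A3.** *Assume Condition A and let $1-1/d<a<1$. For all sufficiently large $t$, uniformly in $L$, $v$ and $\xi$,*

$$
E\{p_v(t)\mid\xi\}\le\exp\{-(\log t)^{1/a}\}.
$$

*Proof.* We use the recursion of Martinelli & Olivieri (1994): for $B=B(u,r)$,

$$
p_u(2t)\le\iota_u(B)+p_u(t)\sum_{z\in B}p_z(t). \tag{A3}
$$

To verify it, run a stationary chain $Y$ with the same updates. At time $t$, start chains $Z^\pm$ on $B$ from $Y_t$, with the outside frozen at $\pm1$. The law of $Z^+$ stays below $\pi_B^+$, and that of $Z^-$ stays above $\pi_B^-$. They therefore differ at $u$ with probability at most $\iota_u(B)$. If $X_t^+$ and $X_t^-$ agree on $B$, then on $B$ both subsequently lie between $Z^-$ and $Z^+$. Otherwise, disagreement at time $2t$ also requires the extreme chains restarted at time $t$ to disagree at $u$, an independent event of probability $p_u(t)$. This proves (A3).

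Put $\lambda=(\log t)^{1/a}$, $r=\lceil6\lambda/c_0\rceil$ and $r_0=\lceil\log^2\lambda\rceil$. Call $z$ bad if $\iota_z\{B(z,r_0)\}>e^{-c_0r_0/2}$. Given $\xi$, this has probability at most $C_0e^{-c_0r_0/2}$, independently for pixels more than $2r_0$ apart. By Condition A and Lemma A1, with probability at least $1-2e^{-2\lambda}$, every $u\in B(v,\lambda^3)$ has the following two properties:

(a) $\iota_u\{B(u,r)\}\le e^{-3\lambda}$;

(b) if $u$ is bad, its $2r_0$-cluster $K$ of bad pixels has at most $\lceil\lambda\rceil(4r_0+1)^d$ elements.

Assume these properties. If $u$ is not bad, put $U=B(u,r_0)$. If it is bad, let $U$ consist of the pixels within $r_0+1$ of $K$. The outer boundary $\partial K$ has no bad pixel, so monotone coupling and the Markov property give

$$
\iota_u(U)\le\sum_{z\in\partial K}\iota_z(U)\le3^d|K|e^{-c_0r_0/2}.
$$

In both cases $|U|\le\lambda(\log\lambda)^C$, and $\iota_u(U)$ is smaller than every power of $1/\lambda$.

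Let $t_0=\lfloor t/(6\lambda)\rfloor$ and $V=(2r+1)^d$. Compare $X^\pm$ with the chains on $U$ whose outside is frozen at $\pm1$. By Lemma A2 and the choice of $a$,

$$
p_u(t_0)\le\iota_u(U)+2^{1-\lfloor t_0/t(U)\rfloor}\le1/(4V).
$$

Let $\psi_i$ be $2V$ times the maximum of $p_u(2^it_0)$ over $u\in B(v,\lambda^3-ir)$. Then $\psi_0\le\frac12$, and (A3) gives $\psi_{i+1}\le\max(4Ve^{-3\lambda},\psi_i^2)$. Choosing $3\lambda\le2^i\le6\lambda$, we obtain $p_v(t)\le e^{-2\lambda}$. Hence $E\{p_v(t)\mid\xi\}\le3e^{-2\lambda}\le e^{-\lambda}$. $\square$

### A.3 Reduction to local sums

Let $\ell$ be the power of two with $\ell\le\log_2L<2\ell$. A quantity is *negligible* if it is $O(e^{-A\ell})$ for every $A$. The symbol $\delta$ denotes a nonrandom negligible quantity, which may change from line to line. Set

$$
t^*=\lceil\exp(\ell^{1-1/d+\eta})\rceil,\qquad s=\lceil\ell^{1/2}\rceil,\qquad R=\ell^{d+4},\qquad R'=\ell^{2d+6},
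$$

and put $W=R+R'$ and $M=8(4W+1)^d$.

In this subsection we discard sets of data of negligible probability. By Markov's inequality, a nonnegative function of the data with negligible mean is then itself negligible. Lemma A3, with $a=1-1/d+\eta/2$, shows that $\sum_vp_v(t^*)\le\delta$. In particular, the law of $X^+_{t^*}$ is within $\delta$ of $\pi$.

The time $t^*$ is much larger than $R$, so the next lemma does not follow from the bounded speed at which information travels.

**Lemma A4.** *Outside an event of negligible $\mathrm{pr}_h$-probability, the following holds for every $v$. Any two evolutions that start equal on $B(v,R)$ and follow the same updates there agree at $v$ up to time $t^*$, however they behave elsewhere.*

*Proof.* Divide time into intervals of length $s$. A *long path* from $u$ in an interval is a sequence of successive neighbours $u=u_0,\ldots,u_\ell$ such that $u_0,\ldots,u_{\ell-1}$ are updated at decreasing times in that interval. It has probability at most $(ns)^\ell/\ell!$ for the random scan. For the systematic scan it is impossible when $\ell$ is large. With negligible exception, there are no long paths in the first $t^*$ intervals.

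If there is no long path from $u$, its value throughout the interval is a function of the values on $B(u,\ell)$ at the start. Call $u$ *open* in the interval if it has a long path, or if the function giving its final value is not constant. This event depends only on the data and updates in $B(u,\ell)$. Its probability $o_u$ given $h$ is at most $p_u(s)+\delta$. By Lemma A3, $E(o_u\mid\xi)$ is smaller than every power of $1/\ell$.

Call $u$ *slow* if $o_u>\ell^{-1}(2\ell+1)^{-d}$. Apply Lemma A1 given $\xi$, with $b=2\ell$, $b'=\ell^2$ and $m=\ell$. Outside a negligible set of data, every $\ell^2$-cluster of slow pixels has diameter at most $C\ell^{d+3}$.

Now trace a disagreement at $v$ backwards through the intervals. Since there is no initial disagreement in $B(v,R)$, we obtain a sequence of pixels, open in consecutive intervals, with steps of length at most $\ell$. It starts within $\ell$ of $v$ and reaches distance at least $R-2\ell$.

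If every $\ell$ consecutive terms included a slow pixel, all the slow terms would lie in one cluster, and the sequence could not travel so far. Hence some $\ell$ consecutive terms are not slow. Different intervals are independent given $h$, so the probability that such a run exists anywhere is at most $Nt^*\ell^{-\ell}$, which is negligible. $\square$

For probability vectors write $H^2(\mu,\nu)=\sum(\mu^{1/2}-\nu^{1/2})^2$. We use the following standard facts. The distance $H$ is a metric. Its square is jointly convex, is subadditive over products, and does not increase under a common map. In terms of total variation,

$$
H^2/2\le\|\mu-\nu\|\le H,
$$

and $1-H^2/2$ is multiplicative over products.

Let $X^{x,v}$ be the chain on $B(v,W)$ started from $x$, with the outside frozen at $+1$. Let $f_v(t)$ be the probability that its extreme copies differ at $v$ at time $t$. Let $g_v(t)$ be the maximum over $x,x'$ of $H^2$ between the laws of $X^{x,v}_t$ and $X^{x',v}_t$ restricted to $B(v,R')$.

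Both functions depend only on the data in $B(v,W)$. Both are nonincreasing, the second by convexity. For $t\le t^*$, Lemma A4 gives

$$
|f_v(t)-p_v(t)|\le\delta,\qquad p_v(t)^2-\delta\le g_v(t)\le2\sum_{u\in B(v,R')}p_u(t)+\delta. \tag{A4}
$$

Put $F=\sum_vf_v$ and $G=\sum_vg_v$.

**Lemma A5.** *For $t\le t^*$,*

$$
1-e^{-F(t)/M}-\delta\le\mathrm{pr}_h(T>t)\le F(t)+\delta, \tag{A5}
$$

$$
D(t)\ge1-e^{-G(t)/M}-\delta, \tag{A6}
$$

$$
D(t+s)^2\le G(t)+\delta, \tag{A7}
$$

$$
\mathrm{pr}_h(T>2t)\le MG(t)+\delta. \tag{A8}
$$

*Proof.* Greedy colouring divides $\Lambda$ into at most $M/8$ classes, each with mutual distances greater than $2W$. Within a class the local chains are independent. Applying this to the class with the largest share of $F(t)$ gives the lower bound in (A5). The upper bound is a union bound.

For (A6), take the class with the largest share of $G(t)$. For each $v$ in it, the triangle inequality provides a start whose law at time $t$ on $B(v,R')$ has $H^2\ge g_v(t)/4$ from that of $X^{+,v}_{t^*}$. Combine these starts into one configuration $x$. On the union of the balls $B(v,R')$, the law of $X_t^x$ and the distribution $\pi$ are within $\delta$ of the corresponding products. The total variation distance between these products is at least $1-\prod_v\{1-g_v(t)/8\}$, which proves (A6).

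For (A7), condition on the updates in $(t,t+s]$. In the absence of long paths, $X_{t+s}$ is a function of the values of $X_t$ within distance $\ell$ of the open pixels. Apply Lemma A1 to the open pixels, under the joint law of data and updates given $\xi$, with $b=2\ell$, $b'=2R+2\ell$ and $m=\ell$. With negligible exception, the $\ell$-neighbourhoods $A_i$ of the clusters satisfy $A_i\subseteq B(v_i,R')$ for distinct pixels $v_i$.

The sets $A_i$ are more than $2R$ apart. By Lemma A4, the law of $X_t^x$ on their union is within $\delta$ of the product of the laws of $X_t^{x,v_i}$ on $A_i$. For any two starts, the conditional laws at time $t+s$ therefore have

$$
H^2\le\sum_ig_{v_i}(t)+\delta\le G(t)+\delta.
$$

Averaging over the conditioned updates proves (A7).

Finally, by Lemma A4, disagreement at $v$ at time $2t$ requires, with negligible exception, a disagreement in $B(v,R)$ at time $t$. It also requires the extreme chains restarted at time $t$ to disagree at $v$. These events are independent, so

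$$
\sum_vp_v(2t)\le\sum_vp_v(t)\sum_{u\in B(v,R)}p_u(t)+\delta\le(2R+1)^d\sum_vp_v(t)^2+\delta.
$$

Together with (A4), this gives (A8). $\square$

### A.4 Proof of Theorem 1

*Step 1: stationary pieces.* For the free boundary, call a coordinate low if it is at most $W+1$, high if it is at least $L-W$, and central otherwise. This divides $\Lambda$ into $3^d$ pieces. Those with no central coordinate are called corners.

In a piece with $d'\ge1$ central coordinates, sum $f_v$, or $g_v$, over the remaining coordinates. The result is the restriction to a box of a stationary family on $\mathbb Z^{d'}$. By stationarity of the data, the law of this family depends on $\ell$ and the type of piece, but not otherwise on $L$.

On the torus, divide $\Lambda$ into $2^d$ boxes with sides $\lfloor L/2\rfloor$ or $\lceil L/2\rceil$. As the data are then independent and identically distributed, each box carries a copy of the restriction of one stationary family on $\mathbb Z^d$. There are no corners.

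Apply Lemma 1 with $j=\lceil\ell^\eta\rceil$ and $\gamma=\ell^{-\eta}$. Put $k\in[\ell,2\ell)$ in $\mathcal K$ if it is discarded for any of these boundedly many families. There are

$$
O(j\gamma^{-2}\log t^*)=O(\ell^{1-1/d+4\eta})
$$

such values. Summing over powers of two $\ell$ gives the stated bound on $\mathcal K$.

Suppose now that $k=\lfloor\log_2L\rfloor\notin\mathcal K$. The boxes indexing the pieces have sides between $2^{k-2}$ and $2^{k+1}$. For $J=F$ or $J=G$, let $\theta_J$ be the largest value of $\theta(Q)$ among the pieces other than corners. With probability tending to one,

$$
J(t)\ge2^{j/2-1}\quad\text{for }1\le t<e^{-\gamma}\theta_J. \tag{A9}
$$

Since $J(t^*)$ is negligible, these pieces contribute at most $3^d2^{-j/2}$ to $J(\theta_J)$.

*Step 2: the corners.* For the random scan $p_v(t)\ge e^{-t}$, since $v$ may not have been updated.

For the systematic scan, choose $A$ with $\mathrm{pr}(|h_v|\le A\mid\xi)\ge\frac12$. With probability tending to one there are $cN$ disjoint pairs of neighbours on which $|h|\le A$. If one member of such a pair is updated while the extreme chains disagree at the other, they disagree at the updated pixel with conditional probability at least $c$. Hence $p_v(t)\ge e^{-Ct}$ on these pairs.

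For either scan, (A4) now gives $J(t_1)\ge N^{1/2}$ at $t_1=\lfloor c_1\ell\rfloor$, if $c_1>0$ is small enough. The corners contain only $O(W^d)$ pixels, each contributing at most 2, so $\theta_J>t_1$. By Lemma A3 and (A4), the expected contribution of the corners at time $t_1$ is smaller than every power of $1/\ell$. Thus, with probability tending to one,

$$
t_1<\theta_J\le t^*,\qquad J(\theta_J)\le M^{-2}. \tag{A10}
$$

*Step 3: the thresholds.* The ratio $2^{j/2}/M$ grows faster than every power of $\ell$. By (A6), (A7), (A9) and (A10), $D(t)\to1$ at the last integer before $e^{-\gamma}\theta_G$, whereas $D(\theta_G+s)\to0$. Since $s/\theta_G=O(\ell^{-1/2})$, the convergence time in sweeps is $\{1+O(\gamma)\}\theta_G$ for each fixed $\epsilon$. This gives (3).

By (A5), $T$ lies between $e^{-\gamma}\theta_F-1$ and $\theta_F$ except with probability $O(M^{-2})$. With (A1), this gives $E_h(T)=\{1+O(\gamma)\}\theta_F$, and hence (4).

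The coupling inequality $D(\theta_F)\le\mathrm{pr}_h(T>\theta_F)$ gives the lower bound in (5). By (A8) and (A10), $\mathrm{pr}_h(T>2\theta_G)=O(1/M)$. Then (A1) gives $E_h(T)\le\{2+O(1/M)\}\theta_G$, which is the upper bound.

*Step 4: from sweeps to iterations.* For the systematic scan it suffices to multiply by $N$.

For the random scan, all the times above are $N^{o(1)}$. The number of iterations by time $t$ is thus within $N^{0.55}$ of $Nt$, except with probability $O(N^{-c})$. This transfers the bounds on $T$, and the lower bound on the convergence time, to the discrete chain. It remains to transfer the upper bound.

Fix the start. Let $\mu_m$ be the law after $m$ iterations and $\nu_t$ the law at continuous time $t$, and suppose that $D(t)=o(1)$. The set $A=\{x:\nu_t(x)>2\pi(x)\}$ has $\nu_t(A)\le2D(t)$.

The integers within $(Nt)^{1/2}$ of $Nt$ have total Poisson weight at least $c$, and each has weight at least $c(Nt)^{-1/2}$. One such $m$ therefore has $\mu_m(A)=o(1)$. The function $\phi=(\mu_m/\pi)1_{A^c}$ is at most $C(Nt)^{1/2}$ and has integral at most one, so its norm in $L^2(\pi)$ is at most $N^{1/4+o(1)}$.

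The transition operator $P$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$. For $|i|\le N^{0.6}$,

$$
\|P^N\phi-P^{N+i}\phi\|_2\le(2|i|/N)\|\phi\|_2=o(1).
$$

All the laws $\mu_{m+N+i}$ are consequently within $o(1)$ of $\mu_{m+N}$, and so is their Poisson mixture $\nu_{t+1}$. Thus the distance from $\pi$ after $N(t+2)$ iterations is $o(1)$, uniformly in the start. $\square$

### A.5 Proofs of the remaining theorems

*Proof of Theorem 2.* Aizenman, Harel & Peled (2020, Theorem 1.1) consider the nearest-neighbour model on $\mathbb Z^2$ with independent normal fields of any common mean and positive variance. They prove that, at every temperature, the expected influence at the centre of a graph-distance ball decays exponentially in its radius. A ball $B(v,r)$ on the torus is either the whole torus, when the influence is zero, or a copy of a square in $\mathbb Z^2$. Monotonicity in the domain gives Condition A. $\square$

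*Proof of Theorem 3.* Declare each pixel $u$ occupied independently with probability $\rho(h_u)$, which bounds the total variation distance between any two full conditionals at $u$. By the disagreement percolation bound of van den Berg & Maes (1994), $\iota_v\{B(v,r)\}$ is at most the probability of an occupied path from $v$ to the boundary of the ball. Such a path contains a self-avoiding path of $r$ steps from $v$. Averaging over the data given $\xi$ bounds this probability by $n(n-1)^{r-1}\kappa^r$. $\square$

*Proof of Theorem 4.* We compare the scans by censoring, following Peres & Winkler (2013). Let $p$ and $p'$ refer to the two scans, in either order. We claim that, for a large integer $C$,

$$
p'_v\{C(t+\ell)\}\le p_v(t)+N^{-2}. \tag{A11}
$$

Call a sequence of updates linked if it increases in time and its successive pixels are equal or neighbours. Updates at distinct pixels that are not neighbours commute.

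For the random scan up to time $t$, the expected number of linked sequences of length $m$ is at most $N\{(n+1)t\}^m/m!$. This is at most $N^{-2}$ when $m=C(t+\ell)$. Group the updates by the length of the longest linked sequence ending at them. Performing the groups in order does not alter the outcome, and each group fits within one systematic sweep. Censoring gives one case of (A11).

Conversely, perform each update of $t$ systematic sweeps at the first Poisson event at its pixel after all earlier updates at that pixel and its neighbours have been performed. The completion time is the sum of the waiting times along some linked sequence of immediate predecessors. There are at most $N(n+2)^{2^dt}$ such sequences. Each has at most $2^dt$ terms, whose waiting times are independent unit exponentials. An exponential moment bound gives completion by time $C(t+\ell)$, except with probability $N^{-2}$. Censoring gives the other case.

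Take $t=\theta_F$ in (A11) and sum over $v$. By (A4), (A10) and (A1), the mean coupling time of either scan is at most a constant times that of the other. The result follows from (5). $\square$
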